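\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bV}{\mathbf V}

\title{A Short Convergence Analysis of Block BDDC/FETI-DP Preconditioners for the Three-Field Biot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu, Pavarino, and Zampini proposed a block BDDC/FETI-DP preconditioner for the total pressure formulation of Biot's consolidation model, with the condition number bound $C_0(1+\log(H/h))^2$. We give a short proof of this bound. The subdomains form a shape-regular coarse mesh, the fine mesh is quasi-uniform, the coefficients are constant on each subdomain, and the primal constraints include the vertex values and, in three dimensions, the edge averages. Eliminating the displacement first expresses the interface operator as the minimum of a positive quadratic form. The Stokes inf-sup condition and the triangle inequality then show that it is equivalent to a block diagonal matrix of three single-field operators. No stability theory for the coupled system is needed. The logarithmic estimates that the original proof quotes are proved here, by one argument for pressure and displacement. The dependence of $C_0$ on the coefficients is explicit. For a stable Stokes pair and constant Lam\'e and Biot--Willis coefficients, $C_0$ stays bounded in the incompressible limit and is independent of the hydraulic conductivity and its jumps.
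\end{abstract}

\section{Introduction}
In Biot's model of consolidation, an elastic porous solid interacts with the fluid that fills its pores. Discretizations in terms of displacement and fluid pressure may lock when the solid is almost incompressible. One remedy \cite{LMW,OR} is to add the total pressure as a third unknown and to approximate it, together with the displacement, by a stable Stokes pair. The resulting linear systems are large and indefinite.

Dual-primal substructuring methods, FETI-DP \cite{FLLPR} and BDDC \cite{D}, were first developed for positive definite problems; see \cite{MT,KWD,KW,TW} for their analysis. Li and Tu \cite{LT,TL} treated the Stokes equations with continuous pressures by iterating on the interface pressures and the Lagrange multipliers. Widlund, Zampini, Scacchi, and Pavarino \cite{WZSP} carried this approach over to almost incompressible elasticity. Chu, Pavarino, and Zampini \cite{CPZ} extended it to the three-field Biot system. For their interface operator $G$ and block preconditioner $M^{-1}$, the main result \cite[Theorem 5.7]{CPZ} is
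\begin{equation}\label{eq:goal}
\cond(M^{-1}G)\le C_0\Big(1+\log\frac Hh\Big)^2,
\end{equation}
where $C_0$ does not depend on the number $N$ of subdomains, their size $H$, or the mesh size $h$.

The argument in \cite{CPZ}, the only one that we know of, follows \cite{TL,WZSP} and estimates $x^TGM^{-1}Gx$. It uses a separate analysis of the block BDDC subsystem, a space of saddle point extensions, block Cholesky factorizations, a two-step lifting of the residual, and an a priori estimate for the assembled three-field problem. The logarithmic bounds for the averaging and jump operators are quoted from the literature.

This paper makes two contributions. First, we replace the coupled analysis by a direct comparison of $G$ with a block diagonal matrix (Lemmas \ref{lem:min} and \ref{lem:decouple}). Its blocks are the Schur complements of a mass matrix and of a reaction-diffusion matrix, and the FETI-DP matrix of compressible elasticity. The comparison takes a few lines, has explicit constants, and does not involve the preconditioner. The point is that a continuous test displacement does not see the multiplier. The inf-sup condition therefore controls the total pressure, and the triangle inequality then controls the multiplier. Second, so that no part of the work is left to a citation, we prove the logarithmic bounds in Section \ref{sec:log}. One argument covers both fields and both dimensions. A reader who accepts these bounds, as \cite{CPZ} does, can skip that subsection.

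In \cite{CPZ} the three-dimensional primal space contains edge and/or face averages and is required to be chosen appropriately. We make this requirement precise by asking for vertex values and, if $d=3$, edge averages. Face averages may be added, but we show that \eqref{eq:goal} fails if they replace the edge averages. Our constant depends on the coefficients through three explicit quantities, none of which can simply be omitted.

Several ingredients are known. Testing one constraint on the kernel of another is the usual way to prove inf-sup conditions on product spaces \cite{GS,HW}. Variational formulas for Schur complements are used in the analysis of dual-primal methods by Sogn and Takacs \cite{ST} and by Park \cite{P}. For the Stokes problem, Li and Tu \cite{LT,TL} observed that the pressure diagonal block of $G$ behaves like a mass matrix. Lemma \ref{lem:proj} is the abstract bound of Mandel and Soused\'ik \cite[Lemma 4.1]{MS}. Section \ref{sec:log} is a streamlined version of the cutoff and extension techniques of \cite{DSW,TW} and of the treatment of rigid motions by Klawonn and Widlund \cite{KW}.

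Section 2 describes the discretization and Section 3 the reduced system. Section 4 defines the preconditioner and analyzes its blocks. Section 5 proves \eqref{eq:goal}, and Section 6 examines the assumptions.

\section{Mixed finite element discretization}\label{sec:fem}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a Lipschitz polygon or polyhedron. The subdomains $\Omega_1,\dots,\Omega_N$ are the elements of a conforming, shape-regular coarse mesh of simplices, quadrilaterals, or hexahedra. Their diameters are $H_i$, and $H=\max_iH_i$. This mesh is refined into a conforming, shape-regular, quasi-uniform mesh with maximal element diameter $h$. We set
\[L=1+\log(H/h).\]
The Lam\'e coefficients $\mu,\lambda$, the Biot--Willis coefficient $\alpha$, and the conductivity $\kappa$ take positive constant values $\mu_i,\lambda_i,\alpha_i,\kappa_i$ on $\Omega_i$. As in \cite{CPZ}, the storage coefficient is $\alpha^2/\lambda$. We write $\sigma=2\alpha^2/\lambda$.

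The displacement space $\bV$ and the pressure space $Q$ consist of continuous Lagrange elements of fixed degree. Their functions vanish on parts $\Gamma_d$ and $\Gamma_p$ of $\partial\Omega$, respectively, both of positive measure. The total pressure space $W$ consists of continuous or discontinuous Lagrange elements. The space $\bV$ may be built on a uniform refinement of the mesh, as for $P_1$ iso $P_2$ elements. The forms
\begin{gather*}
a(\bu,\bv)=\int 2\mu\,\epsilon(\bu):\epsilon(\bv),\qquad
b(\bv,\xi)=-\int\xi\dvg\bv,\qquad
c(\xi,\eta)=\int\lambda^{-1}\xi\eta,\\
d(p,\eta)=\int\alpha\lambda^{-1}p\eta,\qquad
e(p,q)=\int(\kappa\nabla p\cdot\nabla q+\sigma pq),\qquad
m(\xi,\eta)=\int\mu^{-1}\xi\eta
\end{gather*}
are understood as sums of subdomain integrals $a_i,b_i,\dots$, and $\epsilon$ is the symmetric gradient. The discrete problem is to find $(\bu,\xi,p)\in\bV\times W\times Q$ such that
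\begin{align*}
a(\bu,\bv)+b(\bv,\xi)&=(\mathbf f,\bv)&&\forall\bv\in\bV,\\
b(\bu,\eta)-c(\xi,\eta)+d(p,\eta)&=0&&\forall\eta\in W,\\
d(q,\xi)-e(p,q)&=(g,q)&&\forall q\in Q.
\end{align*}
We abbreviate $a(\bv)=a(\bv,\bv)$, and likewise for $c$, $e$, and $m$. The two pressures are coupled through $t(\xi,p)=c(\xi)-2d(p,\xi)+e(p)$. Since $2|d(p,\xi)|\le\sqrt{2c(\xi)e(p)}\le\frac34(c(\xi)+e(p))$, we have
\begin{equation}\label{eq:t}
\tfrac14\big(c(\xi)+e(p)\big)\le t(\xi,p)\le2\big(c(\xi)+e(p)\big).
\end{equation}

The coefficients will enter through three numbers. The first is the largest $\gamma$ such that
\begin{equation}\label{eq:gamma}
\gamma\,m(\xi)\le\sup_{0\ne\bv\in\bV}\frac{b(\bv,\xi)^2}{a(\bv)}+c(\xi)\qquad\forall\xi\in W.
\end{equation}
Always $\gamma\ge\min_i\mu_i/\lambda_i$. In \cite{CPZ} the pair $(\bV,W)$ is assumed to satisfy
\begin{equation}\label{eq:lbb}
\sup_{0\ne\bv\in\bV}\frac{b(\bv,\xi)}{\|\bv\|_{H^1(\Omega)}}\ge\beta_S\|\xi\|_{L^2(\Omega)}\qquad\forall\xi\in W.
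\end{equation}
In that case $\gamma\ge\beta_S^2\mu_{\min}/(2\mu_{\max})$, whatever $\lambda$ is. The other two numbers are
\begin{equation}\label{eq:chi}
\tau=\max_i\frac{\mu_i}{\lambda_i},\qquad
\chi=\max_{\overline\Omega_i\cap\overline\Omega_j\ne\emptyset}
\bigg[\Big(\frac{\mu_i}{\mu_j}\Big)^{d-2}+\min\Big\{\frac{\sigma_i}{\sigma_j},\frac{\sigma_iH^2}{\kappa_i}\Big\}\bigg]\ge1 .
\end{equation}
The notation $X\lesssim Y$ hides a factor that depends only on the element types and on the shape regularity and quasi-uniformity constants.

\section{Subspace decomposition and the interface operator}
\subsection{Dual-primal decomposition}
For a node $x$, let $\mathcal N_x=\{i:x\in\overline\Omega_i\}$. Unknowns shared by several subdomains are interface unknowns, with subscript $\Gamma$. All others are interior, with subscript $I$. If $W$ is discontinuous, all its unknowns are interior, and the total pressure blocks below are absent.

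The partially assembled spaces $\widetilde\bV\supset\bV$ and $\widetilde Q\supset Q$ consist of families $v=(v_i)$ of subdomain finite element functions that vanish at the Dirichlet nodes and satisfy the primal constraints.

\begin{assumption}\label{ass:primal}
For $v\in\widetilde\bV$ or $v\in\widetilde Q$, the functions $v_i$ and $v_j$ agree at every common vertex of $\Omega_i$ and $\Omega_j$. If $d=3$, they also have the same integral mean over every common edge.
\end{assumption}

Further averages of the nodal values in an open edge or face may be constrained as well. As usual, a change of basis on each such edge or face turns the averages into primal unknowns, and the remaining interface unknowns are called dual.

The form $a$ is positive definite on $\widetilde\bV$. Indeed, if $a(\bv)=0$, then every $\bv_i$ is a rigid motion. The vertex constraints force these motions to coincide, and the Dirichlet condition forces them to vanish.

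The jump matrix $B_\Delta$ has a row $\bv_i-\bv_j$ for each dual displacement unknown and each pair of subdomains sharing it. Its kernel in $\widetilde\bV$ is $\bV$, and its range is the multiplier space $\Lambda$.

\subsection{The reduced system}
Let $A,B,C,D,E$ be the matrices of $a,b,c,d,e$ on $\widetilde\bV$, $W$, and $Q$. With a multiplier $\ell\in\Lambda$, the discrete problem becomes
\begin{equation}\label{eq:system}
\begin{bmatrix}A&B^T&0&B_\Delta^T\\ B&-C&D^T&0\\ 0&D&-E&0\\ B_\Delta&0&0&0\end{bmatrix}
\begin{bmatrix}\bu\\ \xi\\ p\\ \ell\end{bmatrix}
=\begin{bmatrix}\mathbf f\\0\\g\\0\end{bmatrix}.
\end{equation}
The operator $G$ of \cite{CPZ} is the negative of the Schur complement obtained by eliminating $(\bu,\xi_I,p_I)$. (In the displayed formula for $G$ in \cite[Section 3.3]{CPZ}, the sign of the block $\widetilde C$ has to be reversed to agree with this elimination.) We write $\|y\|_S^2=y^TSy$.

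\begin{lemma}\label{lem:min}
The operator $G$ is well defined, symmetric, and positive definite. For $x=(\xi_\Gamma,p_\Gamma,\ell)$,
\begin{equation}\label{eq:min}
x^TGx=\min_{\xi_I,\,p_I}\Big\{\|B^T\xi+B_\Delta^T\ell\|_{A^{-1}}^2+t(\xi,p)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
A Schur complement can be computed in stages. Eliminating $\bu$ from \eqref{eq:system} leaves the negative of the matrix of the form in braces. This form is positive definite by \eqref{eq:t} and the injectivity of $B_\Delta^T$ on $\Lambda$. Hence $(\xi_I,p_I)$ can be eliminated next, and doing so amounts to minimizing over them.
\end{proof}

\section{Subspace solvers and operators}
\subsection{The three sub-solvers}
Eliminate the interior unknowns from $m_i$, $e_i$, and $a_i$, and sum over $i$. This gives three positive definite matrices: $S_\xi$ on the product of the local interface spaces of $W$, $S_p$ on $\widetilde Q_\Gamma$, and $S_u$ on $\widetilde\bV_\Gamma$. Each measures the least energy of an extension of the given interface values. The scaling weights are
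\[
\delta_i(x)=\frac{\varpi_i}{\sum_{j\in\mathcal N_x}\varpi_j},\qquad
\text{with $\varpi=\mu^{-1}$ for $\xi$,\quad $\varpi=\kappa$ for $p$,\quad $\varpi=\mu$ for $\bu$.}
\]
They are constant on each open edge and face, so scaling commutes with the change of basis.

For the two pressures, let $R_\xi,R_p$ be the inclusions of the continuous interface functions, and let $T_\xi,T_p$ be the averages $v\mapsto\sum_{j\in\mathcal N_x}\delta_j(x)v_j(x)$. For the displacement, let $T_u=B_\Delta:\widetilde\bV_\Gamma\to\Lambda$ and $R_u=B_{\Delta,D}^T:\Lambda\to\widetilde\bV_\Gamma$. Here $B_{\Delta,D}$ is the standard scaled jump matrix, in which the row $\bv_i-\bv_j$ is replaced by $\delta_j\bv_i-\delta_i\bv_j$. Both $P=R_uT_u$ and $P=I-R_pT_p$ are then given by
\begin{equation}\label{eq:P}
(Pv)_i(x)=\sum_{j\in\mathcal N_x}\delta_j(x)\big(v_i(x)-v_j(x)\big).
\end{equation}
In all three cases $TR=I$. For the pressures this holds because the weights sum to one. For the displacement, $\bv-P\bv$ is continuous, so $T_uR_uT_u=T_u$, and $T_u$ is onto $\Lambda$.

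The preconditioner and our comparison matrix are
\begin{align*}
M^{-1}&=\diag\big(T_\xi S_\xi^{-1}T_\xi^T,\ T_pS_p^{-1}T_p^T,\ R_u^TS_uR_u\big),\\
G_0&=\diag\big(R_\xi^TS_\xi R_\xi,\ R_p^TS_pR_p,\ T_uS_u^{-1}T_u^T\big).
\end{align*}
The blocks of $M^{-1}$ are the two BDDC sub-solvers and the Dirichlet sub-solver of \cite[(4.4), (4.6), (4.10)]{CPZ}, the last one regarded as a form on $\Lambda$. Since $S_u^{-1}$ is the interface block of $A^{-1}$,
\begin{equation}\label{eq:G0}
x^TG_0x=\min_{\xi_I,\,p_I}\Big\{m(\xi)+e(p)+\|B_\Delta^T\ell\|_{A^{-1}}^2\Big\}.
\end{equation}
We denote by $\omega_\xi,\omega_p,\omega_u$ the squared operator norms $\|RT\|_S^2$ of the three triples $(S,R,T)$.

\begin{lemma}\label{lem:proj}
All eigenvalues of $M^{-1}G_0$ are at least $1$. The largest eigenvalues of its three blocks are $\omega_\xi$, $\omega_p$, and $\omega_u$.
\end{lemma}
\begin{proof}
Up to the order of the two factors, each block is $(TS^{-1}T^T)(R^TSR)$. The vector $w=S^{-1}T^T(TS^{-1}T^T)^{-1}y$ solves $Tw=y$ and is $S$-orthogonal to $\ker T$, so it is the solution of least norm. The Rayleigh quotient is therefore
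\[
\frac{\|Ry\|_S^2}{y^T(TS^{-1}T^T)^{-1}y}=\max_{Tw=y}\frac{\|RTw\|_S^2}{\|w\|_S^2}.
\]
The choice $w=Ry$ shows that it is at least $1$. Its maximum over $y\ne0$ is $\|RT\|_S^2$.
\end{proof}

\subsection{Stability of the averaging and jump operators}\label{sec:log}
For a function on a subdomain, $\|\cdot\|_0$ and $\|\cdot\|_1$ are its $L^2$ and $H^1$ norms there. Put $|v|_*=\|\nabla v\|_0$ for a pressure and $|v|_*=\|\epsilon(v)\|_0$ for a displacement. The kernel of $|\cdot|_*$ consists of the constants or the rigid motions, respectively.

Besides the equivalence of norms on a single element, we use two textbook facts on a subdomain of diameter comparable to one. The Poincar\'e and Korn inequalities state that $\|v-\rho\|_1\lesssim|v|_*$, where $\rho$ is the $L^2$ projection of $v$ onto the kernel \cite[Appendix A]{TW}. Stein's theorem gives one extension operator to $\mathbb R^d$ that is bounded in both $L^2$ and $H^1$ \cite[Chapter VI]{S}. The constants are uniform by shape regularity.

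We first recall the discrete Sobolev inequality. For a finite element function $f$ on $\Omega_k$, let $[f]=\max|f|$ if $d=2$. If $d=3$, let $[f]$ be the supremum of $\|f\|_{L^2(Z\cap\overline\Omega_k)}$ over all lines $Z$.

\begin{lemma}\label{lem:sob}
If $H_k$ is comparable to one, then $[f]^2\lesssim L\|f\|_1^2$.
\end{lemma}
\begin{proof}
Split $g\in H^1(\mathbb R^2)$ into its parts $g_0$ and $g_1$ with frequencies below and above $1/h$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|g_0\|_{L^\infty}^2\lesssim L\|g\|_{H^1}^2$ and $\|g_1\|_{L^2}\le h\|g\|_{H^1}$. Hence $h^{-2}\int_U|g|^2\lesssim L\|g\|_{H^1}^2$ for every disc $U$ of radius $h$.

Now extend $f$ to $\mathbb R^d$. By an inverse inequality, its squared value at a point ($d=2$), or its squared norm on a line ($d=3$), is $\lesssim h^{-2}\int|f|^2$, the integral being taken over the $h$-neighborhood of that point or line. Apply the disc estimate, in each plane orthogonal to the line if $d=3$.
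\end{proof}

\begin{lemma}\label{lem:cut}
Let $v\in\widetilde Q$ or $v\in\widetilde\bV$, and let $\mathcal F$ be an open edge or face shared by $\Omega_i$ and $\Omega_j$. There is a finite element function $z$ on $\Omega_i$ that equals $v_i-v_j$ at the nodes of $\mathcal F$, vanishes at the other nodes of $\partial\Omega_i$, and satisfies
\begin{equation}\label{eq:cut}
\|\nabla z\|_0^2+H_i^{-2}\|z\|_0^2\lesssim L^2\sum_{k\in J}|v_k|_*^2,
\qquad \|z\|_0\lesssim\|v_i\|_0+\|v_j\|_0 .
\end{equation}
Here $J=\{i,j\}$, except for a displacement and an edge in three dimensions, where $J$ indexes all subdomains sharing $\mathcal F$.
\end{lemma}
\begin{proof}
We may assume that $\mathcal F$ contains a node and, after a dilation, that $H_i=1$. Let $s^2=\sum_{k\in J}|v_k|_*^2$. For $k\in J$, write $v_k=f_k+\rho_k$, where $\rho_k$ is the $L^2(\Omega_k)$ projection of $v_k$ onto the kernel, viewed as an affine function on $\mathbb R^d$. Then $\|f_k\|_1\lesssim s$, and $[f_k]\lesssim L^{1/2}s$ by Lemma \ref{lem:sob}.

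\emph{Step 1: the kernel components.} For $k,l\in J$, let $x_0$ be a common vertex ($d=2$) or the midpoint of a common edge ($d=3$) of $\Omega_k$ and $\Omega_l$. By Assumption \ref{ass:primal}, $(\rho_k-\rho_l)(x_0)$ is the vertex value or edge mean of $f_l-f_k$, so its size is $\lesssim L^{1/2}s$. One such point determines a constant. A common side of dimension $d-1$ supplies two distinct points ($d=2$) or three noncollinear points ($d=3$). These determine a rigid motion, with uniform bounds by shape regularity. In the exceptional case, $\Omega_i$ and $\Omega_j$ are linked by a bounded chain of subdomains around the edge, with consecutive members sharing a face. In every case,
\[\|\rho_i-\rho_j\|_{W^{1,\infty}(\Omega_i)}\lesssim L^{1/2}s .\]

\emph{Step 2: extension of the jump.} Extend $f_j$ to $\mathbb R^d$. For each node $x\in\overline\Omega_i$, choose an element $K_x\ni x$, taken in $\overline\Omega_j$ whenever $x\in\overline\Omega_j$. As in \cite{SZ}, let $\hat f(x)$ be the value at $x$ of the $L^2(K_x)$ projection of $f_j$ onto the shape functions. This defines a finite element function $\hat f$ on $\Omega_i$ that equals $f_j$ at the common nodes. For every constant $c_0$,
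\[|\hat f(x)-c_0|\lesssim h^{-d/2}\|f_j-c_0\|_{L^2(K_x)} .\]
Taking $c_0=0$ gives $\|\hat f\|_0\lesssim\|f_j\|_0$. Taking for $c_0$ the mean over a ball of radius $2h$ centered in each element, and using Poincar\'e's inequality, gives $\|\nabla\hat f\|_0\lesssim\|f_j\|_1$. The function $w=f_i-\hat f+\rho_i-\rho_j$ equals $v_i-v_j$ at the nodes of $\mathcal F$. By Step 1 and Lemma \ref{lem:sob},
\begin{equation}\label{eq:w}
\|w\|_1^2+[w]^2\lesssim Ls^2,\qquad \|w\|_0\lesssim\|v_i\|_0+\|v_j\|_0 ,
\end{equation}
where the second bound follows from $w=v_i-\hat f-\rho_j$.

\emph{Step 3: cutoff.} Let $r_1(x)$ and $r_0(x)$ be the distances from $x$ to the nodes of $\mathcal F$ and to the other nodes of $\partial\Omega_i$, respectively. With $I_h$ the nodal interpolant, set
\[\theta=\frac{r_0}{r_0+r_1},\qquad z=I_h(\theta w).\]
Then $z$ has the required boundary values, and $\|z\|_0\lesssim\|w\|_0$ because $0\le\theta\le1$.

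Let $\Sigma$ be the union of the vertices ($d=2$) or closed edges ($d=3$) of $\Omega_i$, and let $r=h+\dist(\cdot,\Sigma)$. Two nodes $y\in\mathcal F$ and $y'\in\partial\Omega_i\setminus\mathcal F$ are joined in $\partial\Omega_i$ by a path of length $\lesssim|y-y'|$, and this path meets $\Sigma$. As $h\lesssim|y-y'|$, we get $r(y)\lesssim|y-y'|$. Choosing $y$ and $y'$ nearest to a given point shows that $r\lesssim r_0+r_1$, and so
\[|\nabla\theta|\le(r_0+r_1)^{-1}\lesssim r^{-1}.\]
On an element $K$, let $\theta_K$ be one of the values of $\theta$. Then $z=\theta_Kw+I_h((\theta-\theta_K)w)$. Since $r$ changes by at most a factor $2$ over a distance $h$, we have $|\theta-\theta_K|\lesssim h/r$ on $K$. An inverse inequality and summation over $K$ give
\[\|\nabla z\|_0\lesssim\|\nabla w\|_0+\|w/r\|_0 .\]
To bound the last term, treat each vertex or edge in $\Sigma$ separately. If $d=3$, integrate first along the lines parallel to the edge. This yields
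\[\|w/r\|_0^2\lesssim[w]^2\int_{y\in\mathbb R^2,\ |y|\le1}\frac{dy}{(h+|y|)^2}\lesssim L[w]^2 .\]
Now \eqref{eq:cut} follows from \eqref{eq:w}.
\end{proof}

\begin{lemma}\label{lem:omega}
We have $\omega_\xi\lesssim1$ and $\omega_p+\omega_u\lesssim\chi L^2$.
\end{lemma}
\begin{proof}
The matrix of $m_i$ is spectrally equivalent to $h^d\mu_i^{-1}I$, and hence so is its Schur complement. For the corresponding diagonal inner product, $R_\xi T_\xi$ is an orthogonal projection. Thus $\omega_\xi\lesssim1$.

For the other two fields it suffices to bound the operator $P$ of \eqref{eq:P}. Extend the given interface values to the function $v$ of least energy. Since $(Pv)_i$ vanishes at the vertices, it has the admissible extension $\sum_{\mathcal F,j}\delta_jz_{\mathcal F,j}$. Here $z_{\mathcal F,j}$ comes from Lemma \ref{lem:cut}, $\delta_j$ is the weight on $\mathcal F$, and the number of terms is bounded. We estimate a single term $\delta_jz$, using $\varpi_i\delta_j^2\le\min\{\varpi_i,\varpi_j\}$.

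For the displacement, $\min\{\mu_i,\mu_j\}\le\chi\mu_k$ for all $k\in J$. Therefore
\[a_i(\delta_jz)\lesssim\chi L^2\sum_{k\in J}a_k(v_k).\]
For the pressure, put $e_{ij}=e_i(v_i)+e_j(v_j)$. The two bounds in \eqref{eq:cut} give
\[
\kappa_i\delta_j^2\|\nabla z\|_0^2\lesssim L^2e_{ij},\qquad
\sigma_i\delta_j^2\|z\|_0^2\lesssim\min\Big\{\frac{\sigma_iH^2}{\kappa_i}L^2,\ 1+\frac{\sigma_i}{\sigma_j}\Big\}e_{ij},
\]
so $e_i(\delta_jz)\lesssim\chi L^2e_{ij}$. Each subdomain has a bounded number of neighbors, and summing over $i$ gives $\|P\|_S^2\lesssim\chi L^2$ in both cases.
\end{proof}

\section{Convergence rate estimates}
The next lemma accounts for all the coupling between the three fields.

\begin{lemma}\label{lem:decouple}
For every $x=(\xi_\Gamma,p_\Gamma,\ell)$,
\[(4+16/\gamma)^{-1}\,x^TG_0x\le x^TGx\le(3+2\tau)\,x^TG_0x .\]
\end{lemma}
\begin{proof}
Fix $(\xi,p,\ell)\in W\times Q\times\Lambda$, omit the arguments of $m,c,e,t$, and put
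\[\Phi=\|B^T\xi+B_\Delta^T\ell\|_{A^{-1}}^2,\qquad \Psi=\|B_\Delta^T\ell\|_{A^{-1}}^2 .\]
Since $|\dvg\bv|^2\le3|\epsilon(\bv)|^2$ pointwise, $\|B^T\xi\|_{A^{-1}}^2\le\frac32m$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\Phi\le2\Psi+3m,\qquad \Psi\le2\Phi+3m .
\end{equation}
Since $B_\Delta$ vanishes on $\bV\subset\widetilde\bV$,
\[
\Phi=\sup_{0\ne\bv\in\widetilde\bV}\frac{\big(b(\bv,\xi)+\ell^TB_\Delta\bv\big)^2}{a(\bv)}
\ge\sup_{0\ne\bv\in\bV}\frac{b(\bv,\xi)^2}{a(\bv)} .
\]
Thus $\gamma m\le\Phi+c\le4(\Phi+t)$ by \eqref{eq:gamma} and \eqref{eq:t}. Combining this with \eqref{eq:triangle}, \eqref{eq:t}, and $c\le\tau m$, we obtain
\begin{align*}
m+e+\Psi&\le4m+4t+2\Phi\le(4+16/\gamma)(\Phi+t),\\
\Phi+t&\le2\Psi+3m+2c+2e\le(3+2\tau)(m+e+\Psi).
\end{align*}
Minimize over $(\xi_I,p_I)$ and use \eqref{eq:min} and \eqref{eq:G0}.
\end{proof}

\begin{theorem}\label{thm:main}
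In the setting of Section \ref{sec:fem}, and under Assumption \ref{ass:primal},
\[\cond(M^{-1}G)\lesssim(1+\tau)(1+\gamma^{-1})\,\chi\,\Big(1+\log\frac Hh\Big)^2 .\]
In particular, \eqref{eq:goal} holds with $C_0$ independent of $N$, $h$, $H$, and $\kappa$. If \eqref{eq:lbb} holds, $C_0$ can be chosen to depend only on the element types, the mesh regularity, $\beta_S$, and upper bounds for $\tau$, $\mu_{\max}/\mu_{\min}$, and $\sigma_{\max}/\sigma_{\min}$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:proj} and \ref{lem:decouple}, the eigenvalues of $M^{-1}G$ lie in
\[\big[(4+16/\gamma)^{-1},\ (3+2\tau)\max\{\omega_\xi,\omega_p,\omega_u\}\big].\]
Lemma \ref{lem:omega} gives the estimate. The remaining statements follow from the lower bounds for $\gamma$ in Section \ref{sec:fem} and from $\chi\le\mu_{\max}/\mu_{\min}+\sigma_{\max}/\sigma_{\min}$.
\end{proof}

For a stable pair and constant $\mu,\lambda,\alpha$, the bound is thus uniform in $\alpha$, in the $\kappa_i$, and in $\mu,\lambda$ with $\mu/\lambda$ bounded. By \eqref{eq:chi}, jumps in $\alpha$ and $\lambda$ are also harmless as long as $\tau$ and the numbers $\sigma_iH^2/\kappa_i$ stay bounded.

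\section{Examples on the role of the assumptions}
This section is not needed for the proof. We take $W$ continuous. Lemmas \ref{lem:min}, \ref{lem:proj}, and \ref{lem:decouple}, and the bound $\omega_\xi\lesssim1$, require only the vertex constraints. They show that
\begin{equation}\label{eq:converse}
\max\{\omega_p,\omega_u\}\lesssim(1+\tau)(1+\gamma^{-1})\cond(M^{-1}G).
\end{equation}

\subsection{Face averages without edge averages}
It is well known that the primal constraints must control relative rotations \cite{KW}. Here is an example in which they do so too weakly. Divide a cube into $n^3$ cubes with centers $x_i$, scaled to have unit side. Use a uniform fine mesh and $\mu=\lambda=1$, so that $\tau=1\le\gamma$. Constrain only the vertex values and the means of the nodal values in each open face.

Let $\mathbf e$ be a unit vector, and put $\bv_i=\pm\mathbf e\times(x-x_i)$ with checkerboard signs. Reset the values at the subdomain vertices and on $\partial\Omega$ to zero. Neighboring rotations agree at the center $x_{\mathcal F}$ of their common face, so $\bv\in\widetilde\bV$. Only the reset values produce strain. Hence $a(\bv)\lesssim n^3h+n^2/h\lesssim n^3h$ when $n\ge h^{-2}$.

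On an interior cube, $(P\bv)_i$ is bounded and equals $\pm\mathbf e\times(x-x_{\mathcal F})$ on each face $\mathcal F$, outside a strip of width $O(h)$. These six fields are nonzero but vanish at the face centers, so they are not the traces of one rigid motion. By the trace and Korn inequalities, every extension of $(P\bv)_i$ has energy $\gtrsim1$ for small $h$. Thus $\omega_u\gtrsim H/h$, and \eqref{eq:converse} shows that \eqref{eq:goal} fails.

\subsection{Dependence on the coefficients}
Fix meshes with nontrivial dual spaces, let Assumption \ref{ass:primal} hold, and take $\mu=1$ and $\lambda$ constant.

\emph{The factor $1+\tau$.} By \eqref{eq:min}, \eqref{eq:t}, and Lemma \ref{lem:proj}, the quotient $x^TGx/x^TMx$ is at least $\tau/4$ for $x=(\xi_\Gamma,0,0)$ and at most $\omega_u$ for $x=(0,0,\ell)$. The condition number is therefore unbounded as $\lambda\to0$.

\emph{The factor $1+\gamma^{-1}$.} Let $\Gamma_d=\partial\Omega$, so that \eqref{eq:lbb} fails for $\xi=1$. The functional $B^T1$ vanishes on $\bV=\ker B_\Delta$, so it equals $-B_\Delta^T\ell$ for some $\ell\in\Lambda$. For $x=(1,0,\ell)$, \eqref{eq:min} gives $x^TGx\le|\Omega|/\lambda$, while $x^TMx$ does not depend on $\lambda$. Together with $\gamma\ge1/\lambda$, this shows that the smallest eigenvalue is of exact order $1/\lambda$ as $\lambda\to\infty$. This is the behavior observed in \cite[Section 6.3]{CPZ}.

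\emph{The factor $\chi$.} Take $\lambda=1$ and $\kappa$ constant, with $\alpha=1$ outside one subdomain $\Omega_j$ that has a dual pressure unknown. Let $\kappa$ and $\alpha_j$ tend to zero. The energy of the corresponding dual basis function of $\Omega_j$ tends to zero. The energy of its average does not, because of the reaction term in a neighboring subdomain. Hence $\omega_p\to\infty$, and the condition number is unbounded by \eqref{eq:converse}.

\section{Conclusion}
The reduced Biot operator is spectrally equivalent to a block diagonal matrix of three single-field operators, with constants that depend only on $\tau$ and $\gamma$. With vertex constraints, and edge averages in three dimensions, the bound of Chu, Pavarino, and Zampini then follows from one algebraic lemma and one cutoff estimate.

\begin{thebibliography}{99}\small
\bibitem{CPZ} H. Chu, L. F. Pavarino, and S. Zampini, \emph{Block BDDC/FETI-DP preconditioners for three-field mixed finite element discretizations of Biot's consolidation model}, arXiv:2504.04859, 2025.
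\bibitem{D} C. R. Dohrmann, \emph{A preconditioner for substructuring based on constrained energy minimization}, SIAM J. Sci. Comput., 25 (2003), pp. 246--258.
\bibitem{DSW} M. Dryja, B. F. Smith, and O. B. Widlund, \emph{Schwarz analysis of iterative substructuring algorithms for elliptic problems in three dimensions}, SIAM J. Numer. Anal., 31 (1994), pp. 1662--1694.
\bibitem{FLLPR} C. Farhat, M. Lesoinne, P. Le Tallec, K. Pierson, and D. Rixen, \emph{FETI-DP: a dual-primal unified FETI method. I}, Internat. J. Numer. Methods Engrg., 50 (2001), pp. 1523--1544.
\bibitem{GS} G. N. Gatica and F.-J. Sayas, \emph{Characterizing the inf-sup condition on product spaces}, Numer. Math., 109 (2008), pp. 209--231.
\bibitem{HW} J. S. Howell and N. J. Walkington, \emph{Inf-sup conditions for twofold saddle point problems}, Numer. Math., 118 (2011), pp. 663--693.
\bibitem{KW} A. Klawonn and O. B. Widlund, \emph{Dual-primal FETI methods for linear elasticity}, Comm. Pure Appl. Math., 59 (2006), pp. 1523--1572.
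\bibitem{KWD} A. Klawonn, O. B. Widlund, and M. Dryja, \emph{Dual-primal FETI methods for three-dimensional elliptic problems with heterogeneous coefficients}, SIAM J. Numer. Anal., 40 (2002), pp. 159--179.
\bibitem{LMW} J. J. Lee, K.-A. Mardal, and R. Winther, \emph{Parameter-robust discretization and preconditioning of Biot's consolidation model}, SIAM J. Sci. Comput., 39 (2017), pp. A1--A24.
\bibitem{LT} J. Li and X. Tu, \emph{A nonoverlapping domain decomposition method for incompressible Stokes equations with continuous pressures}, SIAM J. Numer. Anal., 51 (2013), pp. 1235--1253.
\bibitem{MS} J. Mandel and B. Soused\'ik, \emph{BDDC and FETI-DP under minimalist assumptions}, Computing, 81 (2007), pp. 269--280; numbering as in arXiv:0708.4031.
\bibitem{MT} J. Mandel and R. Tezaur, \emph{On the convergence of a dual-primal substructuring method}, Numer. Math., 88 (2001), pp. 543--558.
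\bibitem{OR} R. Oyarz\'ua and R. Ruiz-Baier, \emph{Locking-free finite element methods for poroelasticity}, SIAM J. Numer. Anal., 54 (2016), pp. 2951--2973.
\bibitem{P} J. Park, \emph{Variational estimates for Schur complements of symmetric saddle point problems}, arXiv:2509.11434, 2025.
\bibitem{SZ} L. R. Scott and S. Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp., 54 (1990), pp. 483--493.
\bibitem{ST} J. Sogn and S. Takacs, \emph{Stable discretizations and IETI-DP solvers for the Stokes system in multi-patch isogeometric analysis}, arXiv:2202.13707, 2022.
\bibitem{S} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{TW} A. Toselli and O. B. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.
\bibitem{TL} X. Tu and J. Li, \emph{A FETI-DP type domain decomposition algorithm for three-dimensional incompressible Stokes equations}, SIAM J. Numer. Anal., 53 (2015), pp. 720--742.
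\bibitem{WZSP} O. B. Widlund, S. Zampini, S. Scacchi, and L. F. Pavarino, \emph{Block FETI-DP/BDDC preconditioners for mixed isogeometric discretizations of three-dimensional almost incompressible elasticity}, Math. Comp., 90 (2021), pp. 1773--1797.
\end{thebibliography}
\end{document}
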